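# A Short Proof of Exact Augmented Lagrangian Duality for Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Feizollahi, Ahmed and Sun proved that, for a feasible mixed integer linear program with rational data and finite optimal value, the augmented Lagrangian dual with any norm as augmenting function has no duality gap at some finite penalty coefficient. We give a short proof of this theorem from linear programming duality and Cramer's rule. The feasible region and the integer variables may be unbounded. The proof also gives an explicit coefficient. For integral constraint data and the $\ell_1$ norm, it suffices to take the integrality gap times $\Delta$, where $\Delta\ge1$ bounds the absolute subdeterminants of the constraint columns of the continuous variables. For each positive integer $\Delta$, there is an instance on which no smaller coefficient closes the gap.

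**Keywords** mixed integer linear programming; augmented Lagrangian; exact penalty; basic solutions

## 1 Introduction

This note concerns the mixed integer linear program (MIP)

$$z^{\rm IP}:=\inf\{c^\top x : Ax=b,\ x\in X\},\qquad X:=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}: Ex\le f\},\tag{1}$$

and the lower bound given by its augmented Lagrangian dual (ALD),

$$z^{\rm LD+}_\rho:=\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in X}\ \{c^\top x+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax)\}.\tag{2}$$

The augmenting function $\psi\ge0$ vanishes at the origin, and $\rho>0$ is the penalty coefficient. The dual is *exact* if $z^{\rm LD+}_\rho=z^{\rm IP}$ for some finite $\rho$.

Blair and Jeroslow [2] showed that a norm penalty is exact for rational MIPs in standard form, where only nonnegativity and integrality are kept as constraints. Boland and Eberhard [3] proved exactness of (2) for finite $X$ and a class of convex augmenting functions. Feizollahi, Ahmed and Sun [4, Theorem 4] proved it for every norm and every feasible rational MIP with finite optimal value. Gu, Ahmed and Dey [5] extended this to convex quadratic objectives, with a coefficient of polynomial encoding size. Bhardwaj, Narayanan and Pathapati [1] gave a proof through value functions and treated certain convex objectives. More recent work covers nonconvex problems under a compactness assumption [7] and finite unions of polyhedra [10].

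Two features make the general case delicate. Continuous variables allow arbitrarily small nonzero residuals $b-Ax$, and unbounded integer variables can split $X$ into infinitely many polyhedra. One observation deals with both. After the integer variables and the signs of the residual are fixed, the $\ell_1$-penalized problem is a linear program (LP). At a basic solution of this LP the residual is zero or has norm at least $1/\Delta$, and $\Delta$ does not depend on what was fixed.

For feasible rational MIPs with finite optimal value, this has three consequences.

1. We prove [4, Theorem 4] in full, together with its extension to arbitrary multipliers [4, Proposition 8]. Apart from linear algebra, the only result used without proof is LP duality.
2. For integral constraint data and the $\ell_1$ norm, we obtain the coefficient $\Delta(z^{\rm IP}-z^{\rm LP})$, where $z^{\rm LP}$ is the value of the LP relaxation. An example shows that it cannot be lowered in general.
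3. The results of [4] on more general augmenting functions follow in a few lines. These include the asymptotic duality theorem on which the original proof relies.

Section 2 fixes notation, recalls two LP facts and reviews the earlier proofs. Section 3 contains the main proof and the example. Section 4 treats other augmenting functions, and Section 5 concludes.

## 2 Preliminaries

Let $n=n_1+n_2$, and let $m\ge 1$ be the number of rows of $A$. We write $x=(x_I,x_C)$ for the integer and continuous parts of $x$, and $A_C,E_C$ for the columns of $A,E$ that multiply $x_C$. For an integral matrix $M$, let $\Delta(M)$ be the maximum of $1$ and the absolute determinants of the square submatrices of $M$. Our hypotheses are those of [4].

**Assumption 1** The data $A,b,c,E,f$ are rational, problem (1) is feasible, and $z^{\rm IP}>-\infty$.

**Definition 1 (Augmented Lagrangian relaxation).** For $\lambda\in\mathbb R^m$ and $\rho>0$, let

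$$z^{\rm LR+}_\rho(\lambda):=\inf_{x\in X}\{c^\top x+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax)\}.\tag{3}$$

At a feasible point of (1), the objective of (3) equals $c^\top x$. Hence

$$z^{\rm LR+}_\rho(\lambda)\le z^{\rm LD+}_\rho\le z^{\rm IP}.\tag{4}$$

*Remark 1* Let $q$ be a positive common denominator of the entries of $A,b,E,f$. Multiply these data by $q$, and replace $\lambda$ by $\lambda/q$ and $\psi(u)$ by $\psi(u/q)$. This changes neither (1) nor (3), and a norm remains a norm. To prove exactness, we may therefore assume that $A,b,E,f$ are integral.

### 2.1 Two facts from linear programming

Both lemmas below are standard, and we include their proofs for completeness.

Let $z^{\rm LP}:=\inf\{c^\top x: Ax=b,\ Ex\le f,\ x\in\mathbb R^n\}$. We use LP duality in the following form [12, Chapter 7]. If this rational LP is feasible, then either some rational $r$ satisfies $Ar=0$, $Er\le0$ and $c^\top r<0$, or $z^{\rm LP}$ is finite and there are $\bar\lambda$ and $\mu\ge0$ with

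$$c=A^\top\bar\lambda-E^\top\mu,\qquad z^{\rm LP}=b^\top\bar\lambda-f^\top\mu .\tag{5}$$

**Lemma 1** *Under Assumption 1, $z^{\rm LP}$ is finite and there is $\bar\lambda\in\mathbb R^m$ such that*

$$L(x):=c^\top x+\bar\lambda^\top(b-Ax)\ \ge\ z^{\rm LP}\qquad\text{for all }x\in X.$$

*Proof* A vector $r$ as above could be scaled to be integral. Adding its positive integer multiples to a feasible point of (1) would then give $z^{\rm IP}=-\infty$. So (5) holds, and $L(x)=b^\top\bar\lambda-\mu^\top Ex\ge z^{\rm LP}$ whenever $Ex\le f$. ∎

**Lemma 2 (Basic solutions)** *Let $M$ and $h$ be integral, and let $\varphi$ be an affine function bounded below on $P=\{y:My\le h\}$. For every $\hat y\in P$ there are $y'\in P$ and an integer $1\le D\le\Delta(M)$ such that $\varphi(y')\le\varphi(\hat y)$ and $Dy'$ is integral.*

*Proof* Among the points of $P$ with $\varphi\le\varphi(\hat y)$, choose $w$ with the most tight inequalities. Let $H=\{y:M'y=h'\}$ be the affine space defined by these tight rows.

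Suppose $H\not\subseteq P$. Then some line in $H$ through $w$ meets $P$ in a closed interval other than the whole line. Being bounded below, $\varphi$ attains its minimum over this interval at an endpoint. An additional inequality is tight there, contrary to the choice of $w$.

Thus $H\subseteq P$, so $\varphi$ is bounded below on $H$ and hence constant on $H$. Solve $M'y=h'$ using a nonsingular submatrix $B$ of order $\operatorname{rank}M'$, with the remaining variables set to zero. By Cramer's rule, the solution $y'$ is as required with $D=|\det B|$. If the rank is zero, take $y'=0$ and $D=1$. ∎

### 2.2 Earlier proofs for general MIPs

The proof in [4] first shows that $z^{\rm LD+}_\rho\to z^{\rm IP}$, using lower semicontinuity of the MIP value function [9]. It then writes the ALD as an LP, through a primal characterization and Meyer's theorem on mixed integer hulls [8]. A projection argument shows that the limit is reached.

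The proof in [5] also starts from the asymptotic result. It decomposes the mixed integer set to bound the variables uniformly in $\rho$, and then dualizes each of the finitely many remaining continuous problems. The proof in [1] combines lower semicontinuity with an analysis of the denominators of optimal values. This gives a local estimate for the value function, which is then made global.

The proof below needs no limit, value function, mixed integer hull or reduction to bounded variables. This comparison is with the proofs in [1, 4, 5]. For [2, 7, 10] we have compared only the statements on exactness.

Several of our ingredients come from earlier work.

- The ray argument in Lemma 1 appears, for example, in [5, Lemma 12].
- The two cases in the main proof are those used for pure integer programs in [4, Theorem 3].
- Determinants of bases of the continuous columns are used in [1, Proposition 10], where they control the objective value.
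- That a penalty need only be bounded away from zero at infeasible *vertices* is a familiar idea in concave minimization [6, 11].

The step we add is to apply Cramer's rule to the residual, uniformly over all values of the integer variables.

## 3 Exact Penalty Representation with a Norm

### 3.1 The main theorem

Fix $\bar\lambda$ and $L$ as in Lemma 1. For integral $A,b,E,f$, put

$$g:=z^{\rm IP}-z^{\rm LP}\ge0,\qquad \Delta:=\Delta\!\left(\begin{bmatrix}A_C\\E_C\end{bmatrix}\right).$$

**Theorem 1** *Suppose Assumption 1 holds and $\psi=\|\cdot\|$ is any norm. For every $\lambda\in\mathbb R^m$ and all sufficiently large finite $\rho$,*

$$z^{\rm LR+}_\rho(\lambda)=z^{\rm LD+}_\rho=z^{\rm IP}.$$

*If $A,b,E,f$ are integral and $\|u\|_1\le\kappa\|u\|$ for all $u$, then this holds for every positive $\rho$ with*

$$\rho\ \ge\ \kappa\,\big(g\Delta+\|\lambda-\bar\lambda\|_\infty\big).\tag{6}$$

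*Proof* By Remark 1 and the equivalence of norms, it suffices to prove the second statement. We claim that

$$F(x):=L(x)+g\Delta\,\|b-Ax\|_1\ \ge\ z^{\rm IP}\qquad\text{for all }x\in X.\tag{7}$$

Given $\hat x\in X$, choose signs $s_i\in\{-1,1\}$ with $s_i(b-A\hat x)_i\ge0$, and let

$$P:=\{x\in\mathbb R^n:\ x_I=\hat x_I,\ \ Ex\le f,\ \ s_i(b-Ax)_i\ge0\ \ (i=1,\dots,m)\}.$$

Then $\hat x\in P\subseteq X$. On $P$ we have $\|b-Ax\|_1=s^\top(b-Ax)$, so $F$ is affine there. It is bounded below by Lemma 1.

As a polyhedron in the variables $x_C$, the set $P$ has an integral right-hand side, and its rows are those of $A_C$ and $E_C$ up to sign. Lemma 2 therefore gives $x'\in P$ and an integer $1\le D\le\Delta$ such that $F(x')\le F(\hat x)$ and $Dx'$ is integral. (If $n_2=0$, take $x'=\hat x$ and $D=1$.) Consider the integral vector $D(b-Ax')$.

1. If it is zero, then $x'$ is feasible for (1), so $F(x')=c^\top x'\ge z^{\rm IP}$.
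2. If it is nonzero, then $\Delta\|b-Ax'\|_1\ge1$, so $F(x')\ge z^{\rm LP}+g=z^{\rm IP}$.

This proves (7). Finally, (6) gives

$$\lambda^\top u+\rho\|u\|\ \ge\ \bar\lambda^\top u+g\Delta\|u\|_1\qquad\text{for all }u\in\mathbb R^m.$$

So the objective of (3) is at least $F(x)\ge z^{\rm IP}$ on $X$, and (4) yields the result. ∎

*Remark 2* If the inequality (6) is strict, every $x\in X$ with $Ax\ne b$ has objective value greater than $z^{\rm IP}$ in (3). Problems (1) and (3) then have the same optimal solutions. Thus every $\lambda$ supports an exact penalty representation in the sense of [4, Definition 4].

### 3.2 Sharpness of the coefficient

For integral constraint data, $\psi=\|\cdot\|_1$ and $\lambda=\bar\lambda$, condition (6) reads $\rho\ge g\Delta$. In particular, $\rho\ge g$ suffices when the continuous columns form a totally unimodular matrix. The following variant of [4, Example 1] shows that $g\Delta$ cannot be lowered in general, whichever multiplier is used.

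*Example 1* Let $k$ be a positive integer. Minimize $-x_1-x_2$ subject to the dualized constraint $x_3=0$ and

$$x\in X=\{x\in\mathbb Z^2\times\mathbb R:\ x_1,x_2\ge0,\ \ x_1+x_2\le1,\ \ kx_3=x_1-x_2\}.$$

The set $X$ consists of $(0,0,0)$, $(1,0,1/k)$ and $(0,1,-1/k)$, so $z^{\rm IP}=0$. The LP relaxation has value $-1$, attained at $(1/2,1/2,0)$. Hence $g=1$ and $\Delta=k$. For $\psi=|\cdot|$,

$$z^{\rm LD+}_\rho=\sup_{\lambda\in\mathbb R}\ \min\Big\{0,\,-1+\frac{\rho-|\lambda|}{k}\Big\}=\min\Big\{0,\,-1+\frac{\rho}{k}\Big\}.$$

The gap closes if and only if $\rho\ge k=g\Delta$.

## 4 Other Augmenting Functions

For integral constraint data, Lemma 1 and (7) combine into

$$L(x)\ \ge\ z^{\rm IP}-g\,\min\{1,\ \Delta\|b-Ax\|_1\}\qquad\text{for all }x\in X.\tag{8}$$

This inequality does not involve $\psi$, so it can be applied to any augmenting function.

**Corollary 1** *Suppose Assumption 1 holds, and let $\psi:\mathbb R^m\to\mathbb R_+$ satisfy $\psi(0)=0$.*

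*(a) Suppose there are $\gamma,\delta>0$ and a neighborhood $V$ of $0$ such that $\psi(u)\ge\gamma\|u\|_\infty$ on $V$ and $\psi(u)\ge\delta$ outside $V$. Then $z^{\rm LR+}_\rho(\bar\lambda)=z^{\rm LD+}_\rho=z^{\rm IP}$ for all sufficiently large finite $\rho$.*

*(b) Suppose $\delta_\varepsilon:=\inf\{\psi(u):\|u\|_1\ge\varepsilon\}>0$ for every $\varepsilon>0$. Then $z^{\rm LD+}_\rho\to z^{\rm IP}$ as $\rho\to\infty$.*

*Proof* The scaling in Remark 1 preserves both hypotheses, so we may assume that $A,b,E,f$ are integral.

(a) If $\rho\ge g\max\{1/\delta,\ m\Delta/\gamma\}$, then $\rho\psi(u)\ge g\min\{1,\Delta\|u\|_1\}$ for all $u$. Now apply (8) and (4).

(b) Let $\rho\ge g/\delta_\varepsilon$, $x\in X$ and $u=b-Ax$. By (8), $L(x)+\rho\psi(u)$ is at least $z^{\rm IP}$ if $\|u\|_1\ge\varepsilon$, and at least $z^{\rm IP}-g\Delta\varepsilon$ otherwise. Hence $z^{\rm IP}-g\Delta\varepsilon\le z^{\rm LD+}_\rho\le z^{\rm IP}$. Since $\varepsilon$ is arbitrary, the result follows. ∎

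Part (a) is [4, Theorem 5]. Part (b) contains [4, Theorem 2]. That theorem assumes that the diameter of $\{u:\psi(u)\le\delta\}$ tends to zero as $\delta\downarrow0$, which forces $\delta_\varepsilon>0$ because these sets contain the origin.

## 5 Conclusions and final remarks

For feasible rational MIPs with finite optimal value, exactness of norm penalties follows from the argument for pure integer programs once the continuous variables are moved to a basic solution. The integer variables enter only the right-hand side of the resulting LP, so one bound on denominators serves for all of their values.

The argument depends on the objective being linear. A convex quadratic objective need not attain its minimum at a basic solution, so this proof does not cover the nonlinear extensions in [1, 5, 7].
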